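# Sharp Boundary Regularity for $H^2$ Stabilization of the 2-D and 3-D Heat Equation by Munteanu's Feedback on $\mathcal C^1$ and Polyhedral Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munteanu's modal-decomposition feedback was recently shown to stabilize the 2-D and 3-D heat equation in the $H^2$ norm on $\mathcal C^3$ domains, and rougher domains were left open. We determine how much boundary regularity this controller needs when it acts on the whole boundary and at least one mode is unstable. On a bounded $\mathcal C^1$ domain, and for each $s\ge2$, it drives all $L^2$ initial states exponentially to zero in $H^s$ if and only if the boundary is of class $H^{s+1/2}$. Below this threshold, whatever the gains, every trajectory starting outside one hyperplane has infinite $H^s$ norm at all but finitely many times. In particular, $H^2$ decay holds on $\mathcal C^{2,\alpha}$ domains with $\alpha>1/2$ and fails on a convex $\mathcal C^{2,1/2}$ domain. On Lipschitz polygons and polyhedra, it holds exactly when no angle (dihedral, in 3-D) exceeds $\pi/2$. We also construct a planar $\mathcal C^1$ domain on which the closed loop is exponentially stable in $H^1$, although typical trajectories have infinite max norm.

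## I. Introduction

A heat equation with a large reaction coefficient has finitely many unstable modes, and modal decomposition stabilizes it by feeding them back through the boundary. In two and three dimensions, one must also choose how to distribute the input along the boundary. Barbu [1] used the normal derivatives of the unstable eigenfunctions, assuming them to be independent. Munteanu [2] removed this assumption, and his design underlies the output-feedback controllers in [3], [4].

Ouchdiri, Belhadjoudja, Maghenem, Benjelloun and Saoud [5] proved that Munteanu's controller is exponentially stabilizing in $H^2$, and hence in the max norm, when the boundary is $\mathcal C^3$. They left nonsmooth domains open. Backstepping designs exist for some such domains [6], [7], but they do not address the modal controller.

We show that this controller costs exactly one derivative of the boundary. The uncontrolled equation has $H^2$ solutions on every $\mathcal C^{1,1}$ or convex domain, and a Dirichlet datum only needs $3/2$ derivatives to have an $H^2$ extension. However, the normal derivative of the first eigenfunction turns out to be no smoother than the unit normal. This leads to three results.

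- On $\mathcal C^1$ domains, the closed loop decays in $H^s$, $s\ge2$, if and only if the boundary is of class $H^{s+1/2}$ (Theorem 1). Thus the $\mathcal C^3$ hypothesis of [5] can be lowered to $H^{5/2}$ and, among $\mathcal C^1$ domains, no further. If that hypothesis is kept, the norm in which trajectories decay can be raised to $H^{5/2}$ and no further.
- Among Lipschitz polygons and polyhedra, $H^2$ decay holds only on rectangles, non-obtuse triangles, boxes, right prisms over non-obtuse triangles, and non-obtuse tetrahedra. It holds on all of these (Theorem 2).
- Max-norm decay survives on every convex domain, but it can fail on a planar $\mathcal C^1$ domain where $H^1$ stability holds (Theorem 3). So the gap between these two properties, which motivates [5], occurs for this very controller.

To prove the lower bound, we read the feedback law as a free boundary condition. That the Poisson kernel controls the regularity of the boundary goes back to Alt and Caffarelli [8] and Jerison [9]. Lipschitz free boundaries were treated for viscosity solutions in [10], [11], and recently for weak solutions by Domingo-Pasarin and Ros-Oton [12]. Results in the Hölder scale give only a $\mathcal C^{1,\alpha}$ boundary when $s=2$, and we claim no novelty for that step. We reach the exact threshold by carrying out the hodograph method of Kinderlehrer and Nirenberg [13] in Sobolev spaces, after showing that the normal derivative cannot vanish. A planar counterpart for conformal maps appears in [14].

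Inputs given by normal derivatives also arise in elliptic optimal control. Their regularity on polygons and polyhedra is derived from corner exponents in [15], [16], and the same exponents are behind Theorem 2.

Section II collects the tools, Section III describes the closed loop, Section IV proves the main results, and Section V gives examples.

*Notations.* We write $x=(x',x_n)\in\mathbb R^n$ and denote the canonical basis by $e_1,\dots,e_n$. The ball of radius $r$ about the origin is $\mathbb B_r$, its upper half is $\mathbb B_r^+$, and the unit sphere is $\mathbb S$. On $\partial\Omega$, $\sigma$ is the surface measure and $\mathbf n$ the outward unit normal. An *$H^s$ trace* is the boundary trace of a function in $H^s(\Omega)$. A boundary is Lipschitz, $\mathcal C^{k,\alpha}$ or $H^r$ if, near each of its points and in suitable orthonormal coordinates, $\Omega=\{x_n>h(x')\}$ with $h$ in that class. Positive constants $c,C$ may change from line to line.

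## II. Preliminaries

Throughout, $\Omega\subset\mathbb R^n$ is a bounded connected Lipschitz domain and $n\in\{2,3\}$.

### A. The Heat Operator

For $\lambda\ge0$, let $\mathcal A:=\Delta+\lambda$ on
$$D(\mathcal A):=\{z\in H_0^1(\Omega):\Delta z\in L^2(\Omega)\}.$$
With the graph norm, this space embeds in $H^1_0(\Omega)$ and in $\mathcal C(\bar\Omega)$ [17, Ch. 8], but not always in $H^2(\Omega)$. Let $\mu_1>\mu_2\ge\cdots$ be the eigenvalues of $\mathcal A$, with orthonormal eigenfunctions $\varphi_i$ and $\varphi_1>0$. We denote by $N$ the number of nonnegative eigenvalues, and **we always assume $N\ge1$.**

### B. The Harmonic Lifting and the Normal Traces

The following facts are due to Hunt–Wheeden, Dahlberg and Jerison–Kenig; see [18].

**Lemma 1.**

(i) Integration against harmonic measure defines a bounded operator $\mathcal H:L^2(\partial\Omega)\to L^2(\Omega)$, and $\mathcal Hb$ has nontangential limit $b$ almost everywhere. Every bounded harmonic function is of this form. If $b$ is an $H^1$ trace (resp. is continuous), then $\mathcal Hb$ is the variational (resp. classical) solution of the Dirichlet problem.

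(ii) The gradient $\nabla\varphi_i$ has a nontangential limit $\ell_i\mathbf n$ almost everywhere, with $\ell_i\in L^2(\partial\Omega)$, and
$$\int_\Omega(\nabla\varphi_i\cdot\nabla f+f\Delta\varphi_i)\,dx=\int_{\partial\Omega}f\ell_i\,d\sigma\qquad\forall f\in H^1(\Omega).\tag{1}$$

Item (ii) is the $L^2$ regularity theorem applied to the harmonic function $\varphi_i-P_i$, where $P_i\in\mathcal C^1(\mathbb R^n)$ is the Newtonian potential of $\mathbf 1_\Omega\Delta\varphi_i$. By (i), $\mathcal H$ is injective and preserves both order and the $L^\infty$ norm. By (1) and density,
$$\langle\mathcal Hb,\Delta\varphi_i\rangle_{L^2(\Omega)}=\langle b,\ell_i\rangle_{L^2(\partial\Omega)}\qquad\forall b\in L^2(\partial\Omega).\tag{2}$$

### C. Elliptic Equations with Sobolev Coefficients

Call a pair of spaces $(X,Y)$ *admissible* if it is one of
$$(L^6,\mathcal C^0),\qquad(H^1,W^{1,6}),\qquad(H^t,H^r)\ \text{ with }1\le t\le r,\ r\ge2.$$
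Since $n\le3$, multiplication maps $Y\times X$ continuously into $X$, and smooth functions of elements of $Y$ belong locally to $Y$. Below, "near $0$" means on some half-ball $\mathbb B_\rho^+$. The next lemma is of a classical type (compare [19]) and is proved in the Appendix.

**Lemma 2.**

(i) Let $(X,Y)$ be admissible. On $\mathbb B_\rho^+$, let $Q\in Y$ be a symmetric matrix field with $Q(0)>0$, let $f\in X$ be a vector field, and let $z\in H^1$. Assume that
$$\int_{\mathbb B_\rho^+}Q\nabla z\cdot\nabla\zeta=\int_{\mathbb B_\rho^+}f\cdot\nabla\zeta\tag{3}$$
holds either for all $\zeta\in\mathcal C_c^\infty(\mathbb B_\rho)$ (Neumann case), or for all $\zeta\in\mathcal C_c^\infty(\mathbb B^+_\rho)$ with $z=0$ on $\{y_n=0\}$ (Dirichlet case). Then $\nabla z\in X$ near $0$.

(ii) Let $\Psi$ be a $\mathcal C^1$ diffeomorphism defined around $\overline{\mathbb B_\rho^+}$, with $\Psi\in H^{m+1}(\mathbb B_\rho^+)$ for an integer $m\ge2$. For $0\le t\le m+1$, one has $F\in H^t(\Psi(\mathbb B_\rho^+))$ if and only if $F\circ\Psi\in H^t(\mathbb B_\rho^+)$.

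### D. Lipschitz Free Boundaries

**Lemma 3** (De Silva [11, Thm. 1.2]). In a ball, let $\varphi\ge0$ be continuous and satisfy $\Delta\varphi=f$ in $\{\varphi>0\}$, with $f$ bounded and continuous. Let $k\ge0$ be Hölder continuous. Assume that, for every $x_1\in\partial\{\varphi>0\}$ and every $\phi\in\mathcal C^2$ with $\phi(x_1)=0$ and $\nabla\phi(x_1)\ne0$,

- $\phi^+\le\varphi$ near $x_1$ implies $|\nabla\phi(x_1)|\le k(x_1)$;
- $\phi^+\ge\varphi$ near $x_1$ implies $|\nabla\phi(x_1)|\ge k(x_1)$.

If $\partial\{\varphi>0\}$ is a Lipschitz graph near one of its points $x_o$, and $k(x_o)>0$, then it is $\mathcal C^{1,\alpha}$ near $x_o$ for some $\alpha>0$.

## III. Problem Formulation

The plant is
$$\Sigma:\quad\partial_tu=\Delta u+\lambda u\ \text{ in }\Omega,\qquad u=v\ \text{ on }\partial\Omega,\qquad u(0)=u_o.$$
Since the regularity of $u$ is in question, our notion of solution must not presuppose it.

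**Definition 1.** Given $u_o\in L^2(\Omega)$ and $v\in\mathcal C([0,\infty);L^2(\partial\Omega))$, a solution to $\Sigma$ is a function $u\in\mathcal C([0,\infty);L^2(\Omega))$ with $u(0)=u_o$ whose modes $u_i:=\langle u,\varphi_i\rangle_{L^2(\Omega)}$ satisfy
$$\dot u_i=\mu_iu_i-\langle v,\ell_i\rangle_{L^2(\partial\Omega)}\qquad\forall i\ge1.\tag{4}$$

By (1), the strong solutions of [5], which lie in $\mathcal C([0,\infty);H^2)\cap\mathcal C^1([0,\infty);L^2)$, are solutions in this sense.

### A. The Controller in [2]

Fix any gains $0<\gamma_1<\dots<\gamma_N$. As in [5], set
$$U:=(u_1,\dots,u_N)^\top,\qquad\mathcal L:=(\ell_1,\dots,\ell_N)^\top,\qquad A_o:=\operatorname{diag}(\mu_1,\dots,\mu_N).$$
Let $B$ be the Gram matrix of $\ell_1,\dots,\ell_N$ in $L^2(\partial\Omega)$, and define
$$M_{\gamma_i}:=(\gamma_iI+A_o)^{-1},\qquad B_i:=M_{\gamma_i}BM_{\gamma_i},\qquad A:=\Big(\sum_{i=1}^NB_i\Big)^{-1}.$$
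The feedback is
$$v(x,t):=KU(t)\cdot\mathcal L(x),\qquad K:=\sum_{i=1}^NM_{\gamma_i}A.\tag{5}$$

The matrix $A$ exists on every Lipschitz domain. Indeed, if $\sum_ia^\top B_ia=0$, then $\sum_ja_j\ell_j/(\gamma_i+\mu_j)=0$ for each $i$. Cauchy matrices have full rank, so $\sum_{\mu_j=\mu}a_j\ell_j=0$ for each eigenvalue $\mu\geq 0$. By (1), the zero extension of $\sum_{\mu_j=\mu}a_j\varphi_j$ is a compactly supported solution of a Helmholtz equation in $\mathbb R^n$. Hence it vanishes, and $a=0$.

The matrix $K$ is a product of two positive definite matrices, so it is invertible. Since $BM_{\gamma_i}=(\gamma_iI+A_o)B_i$, equations (4)–(5) give
$$\dot U=-SU,\qquad S:=\sum_{i=1}^N\gamma_iB_iA.$$
The matrix $A^{1/2}SA^{-1/2}$ is symmetric and lies between $\gamma_1I$ and $\gamma_NI$. Thus $S$ is diagonalizable, with spectrum in $[\gamma_1,\gamma_N]$. The closed loop has a unique solution for each $u_o\in L^2(\Omega)$, given by (8) below.

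### B. Stable and Singular Closed Loops

An initial state $u_o\in H^1(\Omega)$ is *compatible* if its trace is $v(\cdot,0)$. On $\mathcal C^3$ domains and for large gains, [5, Thm. 1] provides $\Gamma,\kappa>0$ such that
$$\|u(t)\|_{H^2(\Omega)}\le\Gamma e^{-\kappa t}\|u_o\|_{H^2(\Omega)}\qquad\forall t\ge0\tag{6}$$
for every compatible $u_o\in H^2(\Omega)$. We distinguish two mutually exclusive behaviors.

**Definition 2.** Let $X$ be $H^s(\Omega)$ or $L^\infty(\Omega)$. The closed loop is *$X$ stable* if there exist $\Gamma,\kappa>0$ such that
$$\|u(t)\|_X\le\Gamma e^{-\kappa t}\|u_o\|_{L^2(\Omega)}\qquad\forall t\ge1,\ \forall u_o\in L^2(\Omega).\tag{7}$$
It is *$X$ singular* if there is a closed hyperplane $V\subset L^2(\Omega)$ such that, for each $u_o\notin V$, one has $u(t)\in X$ for at most $N-1$ values of $t>0$.

**Remark 1.** On a rough domain, (6) alone is not a meaningful test, because compatible states may be scarce. In our $H^2$ singular cases, all compatible states in $H^2(\Omega)$ lie in $V$. For $N=1$ they have no unstable component, so (6) only concerns trajectories on which the controller never acts. In the positive cases we prove (7), (6), and the density of compatible states.

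## IV. The Sharp Regularity Threshold

**Definition 3.** A point $x_o\in\partial\Omega$ is *blunt* if there is an open circular cone $\mathcal K$ with vertex $x_o$ such that

- $\overline{\mathcal K}\setminus\{x_o\}$ is contained in $\Omega$ near $x_o$;
- the positive homogeneous harmonic function on $\mathcal K$ that vanishes on $\partial\mathcal K$ has degree $\nu<3-n/2$.

In the plane, this asks for a sector of opening larger than $\pi/2$. As a cone widens to a half-space, $\nu$ tends to $1$, so every point with a tangent plane is blunt. This covers all points of a $\mathcal C^1$ boundary and almost all points of a Lipschitz one.

**Theorem 1.** Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, let $N\ge1$ and $s\ge2$, and apply (5) with any gains $0<\gamma_1<\dots<\gamma_N$.

(i) If $\partial\Omega$ is of class $H^{s+1/2}$, the closed loop is $H^s$ stable. Moreover, the compatible states in $H^2(\Omega)$ are dense in $L^2(\Omega)$ and generate strong solutions satisfying (6).

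(ii) Suppose that $\Omega=\{x_n>h(x')\}$ near a blunt point $x_o$, where $h$ is Lipschitz but is not $H^{s+1/2}$ on any neighborhood of $x_o'$. Then the closed loop is $H^s$ singular.

In particular, if all boundary points are blunt, as on a $\mathcal C^1$ domain, then the closed loop is $H^s$ stable if and only if $\partial\Omega$ is of class $H^{s+1/2}$.

For an arbitrary Lipschitz domain, (ii) shows that $H^s$ stability forces the boundary to be $H^{s+1/2}$ outside a closed set of zero surface measure. The next result shows that such an exceptional set can occur.

**Theorem 2.** In the setting of Theorem 1, let $\Omega$ be a polygon or polyhedron. If all its interior angles (dihedral, if $n=3$) are at most $\pi/2$, then the conclusions of Theorem 1(i) hold with $s=2$. Otherwise, the closed loop is $H^2$ singular.

### A. Proof of Theorem 1

We say that $\Omega$ has property $(R_s)$ if, for $2\le r\le s$,
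$$z\in H_0^1(\Omega),\quad\Delta z\in H^{r-2}(\Omega)\quad\Longrightarrow\quad z\in H^r(\Omega).$$
The closed graph theorem then gives $\|z\|_{H^r}\le C\|\Delta z\|_{H^{r-2}}$. The proof rests on two lemmas. The first reduces the dynamics to the normal traces.

**Lemma 4.** Let $s\ge2$.

(i) If $(R_s)$ holds and $\ell_1,\dots,\ell_N$ are $H^s$ traces, then the conclusions of Theorem 1(i) hold.

(ii) If $\ell_1,\dots,\ell_N$ are $H^1$ traces, the closed loop is $H^1$ stable, and (6) holds with $H^1$ in place of $H^2$ for compatible states. If they are bounded, it is $L^\infty$ stable.

(iii) If $\ell_1$ is not an $H^s$ trace, the closed loop is $H^s$ singular. If $\ell_1\notin L^\infty(\partial\Omega)$, it is $L^\infty$ singular.

The second recovers the boundary from $\ell_1$.

**Lemma 5.** Let $s\ge2$, and assume that $k:=-\ell_1$ is an $H^s$ trace, so that $k$ is continuous.

(i) One has $k(x_o)>0$ at every blunt point $x_o$.

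(ii) If $k(x_o)>0$, then $\partial\Omega$ is $\mathcal C^{1,\alpha}$ near $x_o$.

(iii) If $k(x_o)>0$ and $\Omega=\{x_n>h(x')\}$ near $x_o$ with $h$ Lipschitz, then $h$ is $H^{s+1/2}$ near $x_o'$.

Under the hypothesis of Theorem 1(ii), Lemma 5 shows that $\ell_1$ is not an $H^s$ trace, and Lemma 4(iii) concludes.

For Theorem 1(i), we check the hypotheses of Lemma 4(i). Take a chart centered at a boundary point, with $h\in H^{s+1/2}(\mathbb R^{n-1})$, and extend $h$ to $\tilde h\in H^{s+1}(\mathbb R^n)\subset\mathcal C^1$. For $c>\|\partial_n\tilde h\|_{L^\infty}$, the map
$$\Psi(y):=(y',cy_n+\tilde h(y))$$
is a diffeomorphism that flattens the boundary. Its Jacobian matrix $J$ is locally $H^s$.

Let $z\in H_0^1(\Omega)$ satisfy $\Delta z\in H^{r-2}(\Omega)$, where $2\le r\le s+1$. Then, near $0$,
$$\operatorname{div}\big(Q\nabla(z\circ\Psi)\big)=(\det J)\,(\Delta z)\circ\Psi,\qquad Q:=(\det J)J^{-1}J^{-\top}\in H^s.$$
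The right-hand side is in $H^{r-2}$ by Lemma 2(ii). It is therefore the divergence of an $H^{r-1}$ field, namely the gradient of the Newtonian potential of a compactly supported extension. Lemma 2(i) gives $\nabla(z\circ\Psi)\in H^{r-1}$ near $0$. Multiplying by $J^{-\top}$ and applying Lemma 2(ii) with $m=\lfloor s\rfloor$, we obtain $\nabla z\in H^{r-1}$ near the boundary point. With interior regularity, this proves $(R_{s+1})$. By iteration, $\varphi_i\in H^{s+1}(\Omega)$.

In each chart, the field $Z$ defined by $Z\circ\Psi=-J^{-\top}e_n/|J^{-\top}e_n|$ is $H^s$ and equals $\mathbf n$ on the boundary. A partition of unity gives one such field on $\Omega$. Then $\ell_i$ is the trace of $Z\cdot\nabla\varphi_i\in H^s(\Omega)$, as required. $\square$

### B. Proof of Lemma 4

Since $U(t)=e^{-St}U(0)$, the input $v$ is determined by $u_o$. Set
$$\xi:=\mathcal Hv,\qquad w:=u-\xi,\qquad g:=\lambda\xi-\partial_t\xi.$$
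By (2), equation (4) is equivalent to $\dot w_i=\mu_iw_i+g_i$ for the modes of $w$ and $g$. Hence the unique solution is
$$u(t)=\xi(t)+e^{t\mathcal A}\big(u_o-\xi(0)\big)+\int_0^te^{\tau\mathcal A}g(t-\tau)\,d\tau.\tag{8}$$

Fix $0<\kappa<\min(\gamma_1,|\mu_{N+1}|)$. The functions $\xi$ and $g$ take values in the span of $\mathcal H\ell_1,\dots,\mathcal H\ell_N$. Their coefficients, and each time derivative of these, are $O(e^{-\kappa t}\|u_o\|_{L^2})$. The same holds for the first $N$ modes of $w$.

For the remaining modes we differentiate in time, as in [5]. Let $\Pi$ be the projection onto them, and let $y(t):=\int_0^te^{\tau\mathcal A}\Pi g(t-\tau)\,d\tau$. Then $\Pi w=e^{t\mathcal A}\Pi w(0)+y$, and
$$\mathcal Ay+\Pi g=\dot y=e^{t\mathcal A}\Pi g(0)+\int_0^te^{\tau\mathcal A}\Pi\dot g(t-\tau)\,d\tau.$$
So $y$ is continuous in $D(\mathcal A)$, with norm $O(e^{-\kappa t}\|u_o\|_{L^2})$. In particular, $w(t)\in D(\mathcal A)$ for $t>0$. If $w(0)\in Y$, where $Y$ is $H_0^1(\Omega)$ or $D(\mathcal A)$, then $w$ is continuous in $Y$ and
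$$\|w(t)\|_Y\le Ce^{-\kappa t}\big(\|w(0)\|_Y+\|u_o\|_{L^2}\big)\qquad\forall t\ge0.\tag{9}$$
Differentiating further, and using $\|\mathcal A^je^{t\mathcal A}\Pi\|\le C_je^{\mu_{N+1}t}$ for $t\ge1$, we also get
$$\|\partial_t^jw(t)\|_{D(\mathcal A)}\le C_je^{-\kappa t}\|u_o\|_{L^2}\qquad\forall t\ge1,\ j\ge0.\tag{10}$$

• *Item (i).* If $\ell_i$ is the trace of $F_i\in H^s(\Omega)$, then $(R_s)$ applied to $F_i-\mathcal H\ell_i$ gives $\mathcal H\ell_i\in H^s(\Omega)$. Hence $\xi$, $g$ and their time derivatives decay in $H^s$. Now
$$\Delta\partial_t^jw=\partial_t^{j+1}w-\lambda\partial_t^jw-\partial_t^jg.$$
By $(R_s)$, decay of all the $\partial_t^jw$ in $H^{r-2}$ implies their decay in $H^r$, for $2\le r\le s$. Starting from (10), we reach (7) in finitely many steps.

If $u_o\in H^2$ is compatible, then $w(0)\in D(\mathcal A)$ with norm at most $C\|u_o\|_{H^2}$. Thus the solution is strong, and (9) gives (6). Finally, for any $u_o\in L^2$, the states $u(t)$, $t>0$, are compatible, belong to $H^2$, and tend to $u_o$ as $t\to0$. This proves density.

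• *Item (ii).* Here $\xi$ decays in $H^1$ or in $L^\infty$, respectively. The claims follow from (9), (10) and the embeddings of $D(\mathcal A)$.

• *Item (iii).* The vectors $a\in\mathbb R^N$ for which $Ka\cdot\mathcal L$ is an $H^s$ trace form a subspace $E$, and $K^{-1}e_1\notin E$. Choose $q\ne0$ orthogonal to $E$, and let $V:=\{u_o:q\cdot U(0)=0\}$.

Suppose that $u(t)\in H^s$ at some $t>0$, and call its trace $b$. Since $w(t)\in H_0^1$, the harmonic function $\xi(t)$ is in $H^1$ with trace $b$. So $\mathcal Hb=\mathcal Hv(t)$, whence $v(t)=b$ and $U(t)\in E$. Therefore $q\cdot e^{-St}U(0)=0$. For $u_o\notin V$, the left-hand side is a nonzero combination of at most $N$ real exponentials, and so has at most $N-1$ zeros.

For $L^\infty$, define $E$ by the boundedness of $Ka\cdot\mathcal L$. The same argument applies, because $w(t)$ is bounded and $\|\xi(t)\|_{L^\infty}=\|v(t)\|_{L^\infty}$. $\square$

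### C. Proof of Lemma 5(i)–(ii)

Let $F\in H^s(\mathbb R^n)$ have trace $k$. It is Hölder continuous of every exponent $\beta<2-n/2$. Extend $\varphi:=\varphi_1$ by zero, and set $\Lambda:=\lambda-\mu_1>0$. Positivity of $\varphi$ gives $k\ge0$, and (1) gives
$$\Delta\varphi=k\,d\sigma-\Lambda\varphi\,dx\quad\text{in }\mathbb R^n.$$

Place the origin at any boundary point. Since the boundary is Lipschitz, $\sigma(\mathbb B_\rho)$ is comparable to $\rho^{n-1}$ for small $\rho$, uniformly in that point. For a unit vector $e$, let
$$m(r):=\frac1r\int_{\mathbb S}\varphi(r\theta)\,e\cdot\theta\,d\theta.$$
Green's formula on balls, applied after mollification, yields
$$\int_{\mathbb S}\varphi(r\theta)\,d\theta=\int_0^r\rho^{1-n}(\Delta\varphi)(\mathbb B_\rho)\,d\rho,\tag{11}$$
$$m(r)-m(r')=\int_{r'}^r\rho^{-n-1}\int_{\mathbb B_\rho}e\cdot x\;d(\Delta\varphi)\,d\rho.\tag{12}$$
The function $\varphi(x)e^{\sqrt\Lambda x_{n+1}}$ is subharmonic in $\mathbb R^{n+1}$. Its mean value inequality and (11) give, for $r\le1$,
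$$\sup_{\mathbb B_r}\varphi\le Cr^{-n}\int_{\mathbb B_{2r}}\varphi\le Cr\sup_{\partial\Omega\cap\mathbb B_{2r}}k.\tag{13}$$
Thus $\varphi\le C\operatorname{dist}(\cdot,\partial\Omega)$. By interior estimates, $\nabla\varphi$ is bounded.

• *Positivity at blunt points.* Let the origin be blunt, and let $p$ be the harmonic function of degree $\nu$ from Definition 3. Since $\varphi$ is positive and superharmonic in $\Omega$, comparison on a truncated cone gives $\varphi\ge cp$ there. Hence $\sup_{\mathbb B_r}\varphi\ge cr^\nu$ for small $r$. If $k(0)=0$, then (13) gives $\sup_{\mathbb B_r}\varphi\le Cr^{1+\beta}$. As $\nu<3-n/2$, we may choose $\beta>\nu-1$, which is a contradiction. This proves (i).

For (ii), we verify the two conditions of Lemma 3 at an arbitrary boundary point, again taken as the origin. Let $\phi\in\mathcal C^2$ satisfy $\phi(0)=0$ and $\nabla\phi(0)=ae$, with $a>0$ and $|e|=1$.

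• *Touching from below.* The function $\partial_e(\varphi-P_1)$ is bounded and harmonic in $\Omega$, with nontangential limit at most $k-\partial_eP_1$. By Lemma 1,
$$\partial_e\varphi\le\partial_eP_1+\mathcal H(k-\partial_eP_1).$$
The right-hand side is continuous on $\bar\Omega$ and equals $k(0)$ at the origin. If $\phi^+\le\varphi$, then $te\in\Omega$ for small $t>0$. Integrating along this ray gives
$$at+o(t)\le\varphi(te)\le k(0)t+o(t),$$
so $a\le k(0)$.

• *Touching from above.* Let $\varphi\le\phi^+$. We may assume $k(0)>0$. Near the origin, $e\cdot x\ge-C|x|^2$ on $\bar\Omega$, and hence $|e\cdot x|\le e\cdot x+2C|x|^2$ there. Since $m$ is bounded, (12) implies, for small $r$,
$$\int_0^r\rho^{-n-1}\int_{\partial\Omega\cap\mathbb B_\rho}|e\cdot x|\,d\sigma\,d\rho<\infty.\tag{14}$$

Fix $\delta\in(0,1)$. Suppose that nonzero boundary points $x_j\to0$ satisfy $|e\cdot x_j|\ge\delta|x_j|$. The part of $\partial\Omega$ within distance $\delta|x_j|/2$ of $x_j$ then contributes at least $c\delta^n$ to (14) over $2|x_j|<\rho<4|x_j|$. This contradicts convergence. Therefore $e\cdot x=o(|x|)$ on $\partial\Omega$.

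It follows that, for small $\rho$, the two caps $\mathbb B_\rho\cap\{\pm e\cdot x>\delta\rho\}$ miss $\partial\Omega$. The lower cap lies outside $\Omega$. If $\delta$ is small, the upper cap lies inside, because $\Omega$ has positive density at the origin. So the projection of $\partial\Omega\cap\mathbb B_\rho$ along $e$ covers a ball of radius $\rho\sqrt{1-\delta^2}$ in $e^\perp$. Consequently,
$$\sigma(\mathbb B_\rho)\ge(1-o(1))\,c_n\rho^{n-1},$$
where $c_n=\int_{\mathbb S}(e\cdot\theta)^+d\theta$ is the volume of the unit ball of $\mathbb R^{n-1}$. By (11),
$$(k(0)-o(1))\,c_nr\le\int_{\mathbb S}\varphi(r\theta)\,d\theta\le\int_{\mathbb S}\phi^+(r\theta)\,d\theta=(a+o(1))\,c_nr.$$
Thus $a\ge k(0)$. Lemma 3, with source $-\Lambda\varphi$ and boundary datum $|F|$, proves (ii). $\square$

### D. Proof of Lemma 5(iii)

Take $x_o=0$. By (ii) and [17, Cor. 8.36], $\varphi|_{\bar\Omega}$ is $\mathcal C^1$ near the origin, with $\nabla\varphi=-k\mathbf n$ on the boundary. Since $h$ is Lipschitz and $k(0)>0$, we have $\partial_n\varphi(0)>0$. So $x\mapsto(x',\varphi(x))$ has a local $\mathcal C^1$ inverse
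$$\Psi(y)=(y',\psi(y)),\qquad y\in\overline{\mathbb B_\rho^+}.$$
Here $\psi$ is smooth in the interior, $\partial_n\psi>0$, and $\psi(y',0)=h(y')$. By the trace theorem, it suffices to prove that $\psi\in H^{s+1}$ near $0$.

• *The equation for $\psi$.* On $\{p_n>0\}$, define
$$W(p):=\frac{1+|p'|^2}{2p_n},\qquad\text{so that}\qquad D^2W(p)q\cdot q=\frac{|q'-q_np'/p_n|^2}{p_n}+\frac{q_n^2}{p_n^3}.$$
Thus $D^2W$ is positive definite. The chain rule gives
$$(\nabla\varphi)\circ\Psi=\frac{(-\nabla'\psi,1)}{\partial_n\psi},\qquad(\Delta\varphi)\circ\Psi=-\operatorname{div}DW(\nabla\psi).$$
With $G:=\frac12(F\circ\Psi)^2$, the relations $\Delta\varphi=-\Lambda\varphi$ and $|\nabla\varphi|=k$ become
$$\operatorname{div}DW(\nabla\psi)=\Lambda y_n\ \text{ in }\mathbb B_\rho^+,\qquad DW(\nabla\psi)\cdot e_n=-G\ \text{ on }\{y_n=0\}.\tag{15}$$
For $j<n$ and $\zeta\in\mathcal C_c^\infty(\mathbb B_\rho)$, test (15) with $\partial_j\zeta$. The term $\Lambda y_n$ drops out, and
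$$-\int_{\mathbb B_\rho^+}DW(\nabla\psi)\cdot\nabla\partial_j\zeta=-\int_{y_n=0}G\,\partial_j\zeta\,dy'=\int_{\mathbb B_\rho^+}f_j\cdot\nabla\zeta,\tag{16}$$
where $f_j:=(\partial_nG)e_j-(\partial_jG)e_n$. Since $F\in W^{1,6}$ and $\Psi$ is a $\mathcal C^1$ diffeomorphism, $f_j\in L^6$.

Average (16) over translates of $\zeta$ in the direction $e_j$. On a smaller half-ball, the difference quotient $z_\tau:=(\psi(\cdot+\tau e_j)-\psi)/\tau$ then satisfies the Neumann case of (3). Its matrix is an average of values of $D^2W$ on a compact set, and its source is an average of translates of $f_j$. The $z_\tau$ are uniformly bounded, so testing with $\eta^2z_\tau$, for a cutoff $\eta$, bounds $\nabla z_\tau$ in $L^2$ near $0$. Letting $\tau\to0$, we find that $\partial_j\psi$ is $H^1$ near $0$ and satisfies (3) with
$$Q=D^2W(\nabla\psi),\qquad f=f_j.$$

• *The iteration.* For every admissible pair $(X,Y)$, we claim that, near $0$,
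$$\nabla\psi\in Y\ \text{ and }\ \nabla G\in X\quad\Longrightarrow\quad\nabla^2\psi\in X.\tag{17}$$
Indeed, Lemma 2(i) gives $\nabla\partial_j\psi\in X$ for $j<n$. The remaining derivative $\partial_n^2\psi$ is recovered from $\sum_{i,j}Q_{ij}\partial_i\partial_j\psi=\Lambda y_n$, since $Q_{nn}>0$.

First apply (17) with $(L^6,\mathcal C^0)$ to get $\psi\in W^{2,6}$. Then
$$\nabla(F\circ\Psi)=D\Psi^\top(\nabla F)\circ\Psi\in H^1,$$
so $G\in H^2$. Applying (17) with $(H^1,W^{1,6})$ gives $\psi\in H^3$, which settles the case $s=2$.

Finally, suppose that $\psi\in H^{m+1}$ for an integer $m$ with $2\le m<s$, and let $r:=\min(s,m+1)$. Lemma 2(ii) gives $G\in H^r$. Then (17) with $(H^{r-1},H^m)$ gives $\psi\in H^{r+1}$. After finitely many steps, $\psi\in H^{s+1}$. $\square$

### E. Proof of Theorem 2

When $n=2$, "edge" means vertex and "face" means side. Around an edge of angle $\omega\neq\pi$, we use polar coordinates $(r,\theta)$ in the orthogonal plane, with the two faces at $\theta=\pm\omega/2$.

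• *Some angle $\omega$ exceeds $\pi/2$.* Suppose that $k=-\ell_1$ is the trace of $F\in H^2(\mathbb R^n)$, and let $\nu:=\pi/\omega<2$. In a small ball centered inside the edge, $\varphi_1$ dominates the harmonic function with the same boundary values. The boundary Harnack principle [18] then gives $\varphi_1\ge cr^\nu\cos(\nu\theta)$ in a smaller ball. Hence $k\ge cr^{\nu-1}$ on the adjacent faces in that ball.

If $\omega>\pi$, this contradicts the boundedness of $F$. If $\omega<\pi$, note that $k$ vanishes on the edge, by Lemma 5(ii). The restriction of $F$ to almost every plane orthogonal to the edge is in $H^2(\mathbb R^2)$ (for $n=2$, take $F$ itself). In such a plane, $k\le Cr^\beta$ for every $\beta<1$, and choosing $\beta>\nu-1$ gives a contradiction. So $\ell_1$ is not an $H^2$ trace, and Lemma 4(iii) applies.

• *No angle exceeds $\pi/2$.* Having no reentrant edge, $\Omega$ is convex, so $(R_2)$ holds [20, Thm. 3.2.1.2]. By Coxeter's theorem [21], a convex polytope without obtuse dihedral angles is an orthogonal product of simplices. This gives the five families listed in Section I.

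On a simplex with incenter $x_*$ and inradius $\rho$, the field $(x-x_*)/\rho$ has normal component $1$ on every face. Taking the direct sum over the factors gives an affine field $Z$ with $Z\cdot\mathbf n=1$ on $\partial\Omega$. Then $\ell_i$ is the trace of $Z\cdot\nabla\varphi_i$. By Lemma 4(i), it remains to prove that $\varphi_i\in H^3(\Omega)$.

This is clear for rectangles and boxes. In the other cases, let $d(x)$ be the distance to the union of the closed acute edges. Choose $2<\beta<\beta'<3$ such that $\beta'<\pi/\omega$ for every acute angle $\omega$. By convexity, $\Omega$ lies in the wedge of each acute edge. There, for $\tau\in\{2,\beta\}$,
$$-\Delta\big(r^\tau\cos\beta'\theta\big)=(\beta'^2-\tau^2)r^{\tau-2}\cos\beta'\theta\ge cr^{\tau-2}.$$
Since $\Delta\varphi_i$ is bounded, comparison with $\tau=2$ gives $|\varphi_i|\le Cr^2$. Then $|\Delta\varphi_i|\le Cr^{\beta-2}$, and comparison with $\tau=\beta$ gives $|\varphi_i|\le Cr^\beta$. Hence $|\varphi_i|\le Cd^\beta$.

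Two non-orthogonal faces are either disjoint or meet along an acute edge. So there is $c>0$ such that, for every $x\in\Omega$, the ball of radius $cd(x)$ about $x$ meets only mutually orthogonal faces. Odd reflections across these faces extend $\varphi_i$ to a solution of the same Helmholtz equation in the whole ball. Interior estimates give
$$|\nabla^j\varphi_i(x)|\le Cd(x)^{\beta-j},\qquad j\le3.$$
These bounds are square integrable, because $\beta>2$ and edges have codimension two. $\square$

## V. Examples

### A. Perturbations of a Ball

We start from the ball of radius $2$ used in the simulations of [5]. Near its lowest point, replace the boundary by the graph of
$$h(x'):=-\sqrt{4-|x'|^2}+\varepsilon\chi(x')b(x'),$$
where $\varepsilon>0$ is small and $\chi\in\mathcal C_c^\infty(\{|x'|<1\})$ equals $1$ on a neighborhood of $[-\frac12,\frac12]^{n-1}$. If $b=\sum_{j\ge1}a_j\cos(2^j\pi x_1)$, then $h$ is locally $H^r$ exactly when $\sum_j4^{jr}a_j^2<\infty$. Theorem 1 yields the following.

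- For $a_j=2^{-5j/2}$, the domain is uniformly convex and $\mathcal C^{2,1/2}$, and the closed loop is $H^2$ singular. In contrast, every $\mathcal C^{2,\alpha}$ boundary with $\alpha>1/2$ is $H^{5/2}$ and gives $H^2$ stability.
- For $a_j=j^{-2}8^{-j}$, the domain is $\mathcal C^3$, and the closed loop is $H^s$ singular for every $s>5/2$. Every $\mathcal C^3$ boundary is $H^3$ and gives $H^{5/2}$ stability. So $5/2$ is the best exponent in (7) under the hypothesis of [5].
- For $n=3$ and $b=|x'|^{7/4}$, the boundary is $H^{5/2}$. Thus (6) holds although the curvature is unbounded.

**Remark 2.** In the first example, the obstruction comes from the choice of input profiles. Replace $\mathcal L$ in (5) by restrictions of smooth functions that are close to it in $L^2(\partial\Omega)$. The matrix governing $U$ remains Hurwitz, and the proof of Lemma 4(i) gives $H^2$ stability, since $(R_2)$ holds.

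### B. The Max Norm

**Theorem 3.** Let $N\ge1$, and apply (5) with any gains $0<\gamma_1<\dots<\gamma_N$.

(i) On every bounded convex domain in $\mathbb R^2$ or $\mathbb R^3$, the closed loop is $L^\infty$ stable.

(ii) There is a bounded planar $\mathcal C^1$ domain, independent of $\lambda$ and of the gains, on which the closed loop is $H^1$ stable and $L^\infty$ singular. On this domain, (6) holds for compatible states with $H^1$ in place of $H^2$.

*Proof.* (i) Let $\delta(x)$ be the distance to a supporting hyperplane, and let $R:=\operatorname{diam}\Omega$. Comparison with $\delta(2R-\delta)$ gives $|\varphi_i|\le C\delta$, uniformly over such hyperplanes. Hence $|\varphi_i|\le C\operatorname{dist}(\cdot,\partial\Omega)$. So $\nabla\varphi_i$ and $\ell_i$ are bounded, and Lemma 4(ii) applies.

(ii) On the unit disk $\mathbb D\subset\mathbb C$, define
$$L(y):=\log\frac8{1-y},\qquad f(y):=\int_0^yL(\zeta)^{-1/3}d\zeta.$$
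We have $\operatorname{Re}L>1$ and $|\operatorname{Im}L|<\pi/2$. Thus $|f'|<1$ and $\operatorname{Re}f'>0$, and integration along chords shows that $f$ is injective on $\overline{\mathbb D}$. Moreover, $\arg f'$ extends continuously to $\overline{\mathbb D}$, with value $0$ at $y=1$. The Jordan curve $f(\partial\mathbb D)$ therefore has a continuous unit tangent, so $\Omega:=f(\mathbb D)$ is a $\mathcal C^1$ domain.

The function $\tilde\varphi_i:=\varphi_i\circ f\in H_0^1(\mathbb D)$ has a bounded Laplacian, so it belongs to $W^{2,6}(\mathbb D)$. On $\partial\mathbb D\setminus\{1\}$,
$$\ell_i(f(y))=|L(y)|^{1/3}\;y\cdot\nabla\tilde\varphi_i(y).\tag{18}$$
The first factor is in $H^1(\mathbb D)$, because $\int_0^2r^{-1}(\log(8/r))^{-4/3}dr<\infty$. The second is in $W^{1,6}(\mathbb D)$, so the product is in $H^1(\mathbb D)$. Conformal invariance of the Dirichlet integral and $|f'|<1$ show that each $\ell_i$ is an $H^1$ trace.

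On the other hand, Hopf's lemma gives $y\cdot\nabla\tilde\varphi_1(y)<0$ at $y=1$. By (18), $\ell_1\notin L^\infty(\partial\Omega)$. Lemma 4(ii)–(iii) concludes. $\square$

## VI. Conclusion and Perspectives

For the controller in [2], we settled the question of nonsmooth domains raised in [5] in two classes. On $\mathcal C^1$ domains, $H^2$ stability is equivalent to $H^{5/2}$ regularity of the boundary. On Lipschitz polygons and polyhedra, it is equivalent to the absence of angles above $\pi/2$. Neither criterion depends on the gains, or on the reaction coefficient once a mode is unstable.

For curved domains with points that are not blunt, we obtained a necessary condition but no characterization. It would also be useful to know whether Riccati feedbacks, whose inputs are normal derivatives of adjoint states, obey the same threshold.

## Appendix

### A. Proof of Lemma 2

(i) A linear change of variables preserving $\mathbb R^n_+$ reduces the problem to $Q(0)=I$. Let $\mathcal V$ be $H^1(\mathbb R^n_+)$ in the Neumann case and $H_0^1(\mathbb R^n_+)$ in the Dirichlet case. Given a scalar $f_0\in L^2$ and a field $f_1\in L^2$, let $z_*\in\mathcal V$ solve
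$$\int(\nabla z_*\cdot\nabla\zeta+z_*\zeta)=\int(f_0\zeta+f_1\cdot\nabla\zeta)\qquad\forall\zeta\in\mathcal V,$$
and write $\nabla z_*=T_0f_0+T_1f_1$. By reflection and the Mikhlin multiplier theorem, $T_1$ is bounded on $L^2$ and $L^6$. By constant-coefficient regularity and interpolation, $T_1:H^t\to H^t$ and $T_0:H^{t-1}\to H^t$ are bounded for $t\ge1$.

Let $\chi\in\mathcal C_c^\infty(\mathbb B_2)$ equal $1$ on $\mathbb B_1$, and set $E_\varepsilon:=\chi\,(Q(\varepsilon\,\cdot)-I)$. Then $\|E_\varepsilon\|_Y\to0$ as $\varepsilon\to0$. Indeed, $Q(\varepsilon\,\cdot)-I$ tends to zero uniformly on $\mathbb B_2^+$, and its top-order seminorm is $O(\varepsilon^{1-n/6})$ for $Y=W^{1,6}$ and $O(\varepsilon^{r-n/2})$ for $Y=H^r$. Fix $\varepsilon$ so that $T_1E_\varepsilon$ is a strict contraction on both $L^2$ and $L^2\cap X$, and rescale (3) by $\varepsilon$.

Let $\eta$ be a cutoff equal to $1$ near $0$, with sufficiently small support in $\mathbb B_1$. Testing (3) with $\eta\zeta$ gives
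$$(I+T_1E_\varepsilon)\nabla(\eta z)=T_1\big(\eta f+zQ\nabla\eta\big)+T_0\big(\eta z+(f-Q\nabla z)\cdot\nabla\eta\big).$$
If $X$ is $L^6$ or $H^1$, the right-hand side belongs to $L^2\cap X$, because $z\in H^1\subset L^6$. The Neumann series and uniqueness in $L^2$ then give $\nabla(\eta z)\in X$. If $X=H^t$, the same argument shows that $z\in H^t$ near $0$ implies $z\in H^{t+1}$ near $0$. Applying it with the exponents $1,2,\dots,\lfloor t\rfloor,t$ proves (i).

(ii) The claim is clear for $t\in\{0,1\}$. For integers $t\le m+1$, it follows by induction from $\nabla(F\circ\Psi)=D\Psi^\top(\nabla F)\circ\Psi$, since $D\Psi$ and its inverse belong to $H^m$ and so multiply $H^{t-1}$ into itself. Interpolation gives the other values of $t$. $\square$
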